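\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{example}{\bf Example}[section]

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\tp}{^{\top}}
\newcommand{\Band}{\mathfrak B}
\newcommand{\Ib}{\mathbf I}
\newcommand{\gr}{\mathop{\rm graph}}

\begin{document}

\title{The Exact Sample Size for Covariance Extension of Non-Stationary Reciprocal Processes and Proper Circular-Arc Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse covariance of a full rank Gaussian {\em reciprocal process} on the discrete circle is a band matrix whose band wraps around the corners. Its maximum likelihood estimate comes from the maximum entropy extension of the band of the sample covariance, and with few samples this extension may not exist. We determine exactly how many independent samples make it exist with probability one, when the mean is zero and the entries in the band are free parameters. The width of the band may vary around the circle, so the result covers the Gaussian graphical models of all proper circular-arc graphs. The threshold is given by a combinatorial formula, is computable in deterministic polynomial time, and equals the generic completion rank. We put it in closed form for processes of constant dimension and order, and for first order processes of varying dimension. The same analysis gives the generic rigidity rank of every proper circular-arc graph in every dimension.
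\end{abstract}

\section{Introduction}
{\em Reciprocal processes} are the one-dimensional Markov random fields. In the full rank Gaussian case they are described by two-sided difference equations, in general with time-varying coefficients, and their inverse covariance is cyclically banded \cite{LFK}. Carli, Ferrante, Pavon and Picci \cite{CFPP} introduced reciprocal processes of arbitrary order. For the stationary ones, they reduced maximum likelihood identification to a band extension problem and solved it by maximizing the entropy, whenever a positive extension exists. Their feasibility theorem lets the circle grow while the covariance data stay fixed. In identification the circle is given and the data come from finitely many samples. One is thus led to ask {\em how many samples are needed for the extension to exist}.

The question makes sense for each of Dempster's covariance selection models \cite{Dempster}. The answer is called the {\em maximum likelihood threshold} of the graph of the model. For an ordinary band \cite{DG}, and more generally for a chordal graph, it is the size of the largest clique \cite{Buhl}. Buhl also settled the simplest cyclic band, that of a scalar process of order one, where the threshold is three. Uhler \cite{Uhler} found an algebraic upper bound, now called the {\em generic completion rank}, and Gross and Sullivant \cite{GS} expressed it through the generic rigidity of frameworks. Blekherman and Sinn \cite{BS} computed both numbers for complete bipartite graphs and showed that they can differ. Further exact values, for instance for small graphs and for minimally rigid graphs, are in \cite{BDG,BDG2}; see \cite{Bernstein} for a recent survey. There are two obstacles to going further. No combinatorial description of generic rigidity is known in dimension three or higher, and rigidity alone does not account for positivity.

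In this paper we overcome both obstacles for every cyclic band. As an instance, an $m$-dimensional reciprocal model of order $n$ on a circle of length $N>2n$, with time-varying coefficients, needs exactly
\begin{equation}\label{uniform}
\max\left\{\,m(n+1),\;\; mN-\left\lfloor \frac{\sqrt{1+4m^2N(N-2n-1)}-1}{2}\right\rfloor\right\}
\end{equation}
samples. The two terms are the size of a block of the band and a count of parameters. For a variable band these two bounds no longer give the answer, and Theorem \ref{main} identifies all the other obstructions. We do not impose stationarity. For the stationary submodel of \cite{CFPP}, the number \eqref{uniform} is only an upper bound.

After describing the models (Section \ref{sec:band}), we state the results in Section \ref{sec:id}. Section \ref{sec:loops} turns the problem into one about a skew-symmetric form and a closed chain of subspaces. Section \ref{sec:iso} proves one half of the formula and deals with positivity, and Section \ref{sec:low} proves the other half. Explicit thresholds and the consequences for rigidity are derived in Section \ref{sec:explicit}.

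Several ideas are borrowed. The skew form is a discrete Wronskian, which rigidity theory knows as the load carried around a ring of hinged bodies. Conley and Ovsienko \cite{CO} relate symmetric periodic difference equations to closed chains of Lagrangian subspaces. Carlini, Catalisano and Geramita \cite{CCG} count the symmetric forms vanishing on unrelated generic subspaces, a problem analogous to ours for order one. The use of irreducibility to reach positive semidefinite stresses follows \cite{CGT}, and the dimension counts are modeled on Schofield's theory of general quiver representations \cite{Schofield}.

\section{Reciprocal processes with a variable band}\label{sec:band}
We index $p$ scalar variables by $\Zbb_p$, and identify subsets of $\Zbb_p$ with $p$-periodic subsets of $\Zbb$.

\begin{definition}
A {\em cyclic band} is a nondecreasing map $f:\Zbb\to\Zbb$ such that
\begin{equation}\label{band}
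f(i+p)=f(i)+p,\qquad i\le f(i),\qquad f(f(i))<i+p .
\end{equation}
Its graph has the edges $\{i,j\}$ with $i<j\le f(i)$, taken modulo $p$. We denote by $\Band$ the space of symmetric $p\times p$ matrices whose off-diagonal entries vanish outside these edges. The associated model consists of the zero-mean Gaussian laws whose inverse covariance lies in $\Band$.
\end{definition}

The last condition in \eqref{band} says that no edge is listed twice. Every proper circular-arc graph is of this form, since it can be represented by arcs of which none contains another and no two cover the circle \cite{Tucker}. We write
$$
I_i=(i,f(i)],\qquad Q_i=[i,f(i)],\qquad d_i=f(i)-i,\qquad q=1+\max_i d_i .
$$
The sets $Q_i$ are cliques. We call the sets $I_i$ {\em separators}.

\begin{example}\label{ex:rec}
Let a process on $\Zbb_N$ have $m_t\ge1$ components at time $t$, listed in order of time, and let $N>2n\geq 2$. Let $f$ send each component at time $t$ to the last component at time $t+n$. The resulting model is that of the full rank reciprocal processes of order $n$, without a stationarity constraint.
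\end{example}

\begin{definition}
For an integer $\rho\ge0$, a set $A\subset\Zbb_p$ is a {\em $\rho$-cover} if $|A\cap I_i|\ge\rho$ for every $i$.
\end{definition}

\begin{lemma}\label{lem:cover}
{\em If $A$ is a $\rho$-cover and $\rho\ge1$, then $|A|\ge2\rho+1$.}
\end{lemma}
\begin{IEEEproof}
Take $a\in A$, and let $b$ be the largest element of $A\cap I_a$. Each of the sets $(a,b]$ and $I_b$ contains at least $\rho$ elements of $A$. They are disjoint and, by \eqref{band}, lie in $(a,a+p)$.
\end{IEEEproof}

We shall sweep the band with a moving window. Starting from $I_{i-1}$, let the indices $f(i-1)+1,\dots,f(i)$ {\em enter} one at a time, which produces $Q_i$. Then let $i$ {\em exit}, which produces $I_i$. This gives windows $V_\tau\subset\Zbb$, $\tau\in\Zbb$, whose sizes $\sigma(\tau)$ have period $2p$. From now on ``time'' refers to $\tau$. Every window contains a separator and is contained in some $Q_i$, and the indices exit in the order in which they entered.

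\section{Identification}\label{sec:id}
Let the columns of $Y\in\Rbb^{p\times T}$ be $T$ independent samples, and let $y_1,\dots,y_p$ be its rows. The maximum likelihood estimate maximizes
$$
\log\det M-\tfrac1T\,{\rm tr}\,(MYY\tp),\qquad M\in\Band,\quad M>0 .
$$
When the maximizer exists, its inverse is the maximum entropy extension of the band of the sample covariance \cite{Dempster}.

\begin{problem}
Find the least $T$ for which the estimate exists with probability one.
\end{problem}

Call $M\in\Band$ a {\em stress} of $Y$ if $MY=0$. The likelihood is unbounded in the direction of a nonzero positive semidefinite stress, and it has compact superlevel sets if there is none. So the estimate exists if and only if $Y$ has no such stress. Let $h(T)$ be the dimension of the space of all stresses of a generic $Y$. The least $T$ with $h(T)=0$ is the generic completion rank \cite{GS,BS}.

\begin{theorem}\label{main}
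{\em For a cyclic band, let
\begin{equation}\label{Tstar}
T^*=\max\left\{q,\;\max_{\rho,A}\left\lceil\frac{\sum_{v\in A}(d_v+1)-\rho\,(p-|A|+2\rho+1)}{|A|-2\rho}\right\rceil\right\},
\end{equation}
where $\rho\ge1$ and $A$ is a $\rho$-cover (if there is no such pair, $T^*=q$). The maximum likelihood estimate exists with probability one if and only if $T\ge T^*$. The number $T^*$ equals the generic completion rank, and it can be computed from $f$ in deterministic polynomial time.}
\end{theorem}

This will follow from two more precise results. For $T\ge q$, put $e_v=T-1-d_v\ge0$ and
\begin{equation}\label{E}
E(\rho,A)=\rho(2T-2\rho-1)-\rho\,(p-|A|)-\sum_{v\in A}e_v .
\end{equation}

\begin{theorem}\label{thm:dim}
{\em If $q\le T\le p$, then $h(T)$ is the maximum of $E(\rho,A)$ over all $\rho\ge0$ and all $\rho$-covers $A$.}
\end{theorem}

\begin{theorem}\label{thm:psd}
{\em If $q\le T\le p$ and $h(T)>0$, then every $Y$ in some nonempty open subset of $\Rbb^{p\times T}$ has a nonzero positive semidefinite stress.}
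\end{theorem}

\section{Stresses and loops of subspaces}\label{sec:loops}
In Sections \ref{sec:loops}--\ref{sec:low} we assume $q\le T\le p$, and we work over $\Cbb$ unless real objects are mentioned. Let $Y$ be in {\em general position}, meaning that any $T$ of its rows are independent. Let $U$ be the dual of $\Cbb^T$, and set
$$
S_\tau={\rm span}\{y_v: v\in V_\tau\},\qquad C_\tau=S_\tau^\perp\subset U,\qquad c(\tau)=T-\sigma(\tau).
$$
At the exit of $v$, the dimension $c$ rises from $e_v$ to $e_v+1$. Elements of $\wedge^2\Cbb^T$ are skew forms on $U$.

\begin{lemma}\label{lem:flux}
{\em The space of stresses of $Y$ is isomorphic to the space ${\cal W}$ of skew forms $\Omega$ for which every $C_\tau$ is isotropic.}
\end{lemma}
\begin{IEEEproof}
Note that $C_\tau$ is isotropic if and only if $\Omega\in S_\tau\wedge\Cbb^T$. Lift a stress $M$ to a periodic band matrix on $\Zbb$, and put
$$
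\Omega_i=\sum_{a\le i<b}M_{ab}\;y_a\wedge y_b .
$$
Since $\Omega_i-\Omega_{i-1}=y_i\wedge(MY)_i=0$, this form does not depend on $i$. Only indices $b\in I_i$ occur in it, so it lies in ${\cal W}$. If $M\ne0$, then $M$ is not diagonal. Choose $M_{ab}\neq0$ with $b-a$ maximal. Modulo $y_{a+1},\dots,y_{b-1}$ we have $\Omega_a\equiv M_{ab}\,y_a\wedge y_b\neq0$, so the map is injective.

Conversely, let $\Omega\in{\cal W}$. Write $\Omega=\sum_bF^i_b\wedge y_b$, periodically in $i$, with $F_b^i=0$ for $b\notin I_i$. Then $\sum_{b\in Q_i}(F^i_b-F^{i-1}_b)\wedge y_b=0$. By Cartan's lemma, $F^i_b-F^{i-1}_b=\sum_aM^i_{ab}y_a$ with $M^i$ symmetric and supported on $Q_i\times Q_i$. The matrix $M=\sum_iM^i$ is a stress, because the differences telescope. Its form is
$$
\Omega_i=\sum_{b>i}\sum_{j\le i}\sum_aM^j_{ab}\,y_a\wedge y_b=\sum_{b>i}F_b^i\wedge y_b=\Omega ,
$$
since the terms with $a>i$ cancel by symmetry.
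\end{IEEEproof}

A {\em loop} is a periodic sequence of subspaces, each of which contains the next or is contained in it. It is {\em reduced} if the intersection of its terms is zero.

Let $z\ge0$ be a periodic integer function with steps $0,\pm1$ and with $a\ge1$ ascents per period. Attach a vector to each ascent, periodically. Let it be {\em alive} from that ascent until a later descent, in first-in first-out order, so that $z(\tau)$ vectors are alive at time $\tau$. If these are always independent, their spans $Z_\tau$ form the loop {\em generated} by the $a$ vectors. Induction on $t$ shows that
\begin{equation}\label{inter}
Z_s\cap Z_{s+1}\cap\dots\cap Z_t\ \text{ is spanned by the vectors alive throughout }[s,t].
\end{equation}
The loop $S_\tau$ is generated by the rows of $Y$, so it is reduced. The loop $C_\tau$ is reduced because $p\ge T$. The next lemma uses the minimal-span bases of trellis theory \cite{KV}.

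\begin{lemma}\label{lem:loop}
{\em (a) The span of a reduced loop has dimension at most the total ascent of its dimension function over one period.

(b) The reduced loops in $\Cbb^T$ with dimension function $z$ as above, if there are any, form an irreducible variety of dimension $a(T-1)$. The generated loops are dense in it.}
\end{lemma}
\begin{IEEEproof}
(a) By inserting terms we may assume that the steps are $0,\pm1$. At each ascent choose, periodically, a new vector that stays in the loop for as long as possible, and call it alive during that time. The vectors alive at time $\tau$ are independent, as one sees by considering the youngest one in a relation.

They also span $Z_\tau$. Given $0\ne x\in Z_\tau$, let $s$ be the least time with $x\in Z_s\cap\dots\cap Z_\tau$. The vector chosen at $s$ is alive at $\tau$, and subtracting a multiple of it from $x$ gives zero or lowers $s$. This process stops because the loop is reduced. Hence the chosen vectors span the loop.

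(b) A path of subspaces is built step by step. An ascent from dimension $j$ has $T-j-1$ parameters, and a descent to dimension $j$ has $j$. Closing the path imposes, locally, as many equations as there are parameters in its first term. So every component has dimension at least $a(T-1)$.

By the proof of (a), every reduced loop is spanned by $a$ vectors, with one of finitely many systems of lifetimes. Rescaling the vectors does not change the loop. If the order is not first-in first-out, one lifetime is strictly inside another, and adding a multiple of the longer-lived vector to the other does not change the loop either. Such loops form a set of dimension less than $a(T-1)$. The remaining loops are the generated ones, which form an irreducible set of dimension at most $a(T-1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:sub}
{\em Let $K\subset U$ have dimension $\kappa$, and let $\bar c(\tau)$ be the dimension of the image of $C_\tau$ in $U/K$. Give a step between $c=j$ and $c=j+1$ the cost $j$ if $\bar c$ changes at that step, and the cost $\bar c$ otherwise. Then the ascents and the descents of $c$ in a period have the same total cost $\gamma$, and
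$$
\dim{\cal W}\ge\tbinom T2-\tbinom\kappa2-\gamma .
$$}
\end{lemma}
\begin{IEEEproof}
Let $Z_\tau$ be the image of $\wedge^2C_\tau$ in $\wedge^2U/\wedge^2K$. Its dimension is $\binom c2-\binom{c-\bar c}2$, which changes at each step by the cost of that step. Suppose that $\eta\in\wedge^2C_\tau+\wedge^2K$ for all $\tau$. Its contraction with any element of $K^\perp$ lies in every $C_\tau$, and is therefore zero. So $\eta\in\wedge^2K$, and the loop $Z_\tau$ is reduced. By Lemma \ref{lem:loop} its span has dimension at most $\gamma$, and the annihilator of this span is contained in ${\cal W}$.
\end{IEEEproof}

The choice $K=0$ gives the count of parameters:
\begin{equation}\label{chi}
h(T)\ge\chi:=\tbinom T2-\sum_{v\in\Zbb_p}e_v .
\end{equation}

\section{Isotropic loops and positivity}\label{sec:iso}
Throughout this section $h(T)>0$, so that all $d_i\ge1$. Let $s_0$ and $s_1$ be the times just after the exits of $0$ and of $f(0)$. We call $[s_0,s_1]$ and $[s_1,s_0+2p]$ the two {\em halves}. By \eqref{band}, no index stays in the window throughout a half. By \eqref{inter}, the spaces $C_\tau$ therefore span $U$ on each half.

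Let $(\bar U,\omega)$ be a symplectic space of dimension $2\rho$. Fix a $2p$-periodic function $\bar c$ with steps $0,\pm1$. Let ${\cal L}$ be the variety of loops of isotropic subspaces $\bar C_\tau\subset\bar U$, of dimensions $\bar c(\tau)$, which span $\bar U$ on each half.

Let ${\cal O}$ be the variety of pairs of isotropic subspaces of dimensions $\bar c(s_0)$ and $\bar c(s_1)$. By Witt's theorem, the pairs with zero intersection and with a pairing of maximal rank form an open orbit ${\cal O}^\circ$ of the symplectic group.

\begin{lemma}\label{lem:irr}
{\em If ${\cal L}$ is nonempty, it is irreducible, of dimension $\sum(2\rho-\bar c(\tau))$, summed over the ascents $\bar c(\tau)>\bar c(\tau-1)$ of a period. Its fiber over a point of ${\cal O}^\circ$ is a product of two smooth irreducible varieties of paths, one for each half.}
\end{lemma}
\begin{IEEEproof}
The isotropic paths on one half form a tower of projective bundles over an isotropic Grassmannian. An ascent to dimension $j$ has $2\rho-2j+1$ parameters, and a descent from dimension $j$ has $j-1$. The spanning paths form an open subset ${\cal P}$.

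We claim that the endpoint map ${\cal P}\to{\cal O}$ is a submersion. Applying an element of the stabilizer of $\bar C_\tau$ to all later terms gives another path with the same start. Identify the symplectic Lie algebra with the symmetric square of $\bar U$. The Lie algebra of that stabilizer contains $\bar C_\tau\cdot\bar U$, and these subspaces span the symmetric square because the $\bar C_\tau$ span $\bar U$. So the end can be moved in every direction while the start stays fixed. The group moves the start in every direction, and the claim follows.

The stabilizer of a point of ${\cal O}^\circ$ is an intersection of two parabolic subgroups, hence connected. Since ${\cal P}$ is irreducible, its fibers over ${\cal O}^\circ$ are irreducible. Now ${\cal L}$ is the fiber product over ${\cal O}$ of the varieties ${\cal P}$ of the two halves. It is smooth over ${\cal O}$ with irreducible general fiber, hence irreducible. Its dimension is the sum of the numbers of parameters of all steps. Pairing each ascent to $j$ with a descent from $j$ gives the formula.
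\end{IEEEproof}

By Lemma \ref{lem:loop}(b), applied to both $S_\tau$ and $C_\tau$, the loop $C_\tau$ of a generic $Y$ is the loop generated by a generic $\xi=(\xi_j)\in U^p$. Let $\Xi\subset U^p$ be a dense open set, invariant under ${\rm GL}_T$ and conjugation, whose points generate loops that come from data in general position and have $\dim{\cal W}=h(T)$.

Consider the pairs $(\xi,\Omega)$ with $\xi\in\Xi$ and $\Omega\in{\cal W}$. They form a vector bundle of rank $h(T)$. Let $2\rho$ be the rank of $\Omega$ at a generic pair. Let $\bar c$ be the dimension function, at a generic pair, of the image $\bar C_\tau$ of $C_\tau$ in $\bar U=U/\ker\Omega$. Let ${\cal X}$ be the set of all pairs with these values of $\rho$ and $\bar c$. Finally, fix a real form $\Omega$ of rank $2\rho$, and let ${\cal F}=\{\xi:(\xi,\Omega)\in{\cal X}\}$. The set ${\cal X}$ is swept out by the translates of ${\cal F}\times\{\Omega\}$ under ${\rm GL}_T$.

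\begin{proposition}\label{prop:upper}
{\em The set ${\cal F}$ is an open subset of a vector bundle over an open subset of ${\cal L}$. The set $A$ of indices at whose exit $\bar c$ rises is a $\rho$-cover, and $h(T)=E(\rho,A)$.}
\end{proposition}
\begin{IEEEproof}
The image $\bar\xi_j$ of $\xi_j$ lies in the intersection $D_j$ of the spaces $\bar C_\tau$ over the lifetime of $\xi_j$. For any loop in ${\cal L}$, the dimension of $D_j$ is at least the value of $\bar c$ at the start of this lifetime, minus the number of descents of $\bar c$ during it.

For a loop coming from ${\cal F}$ equality holds. Indeed, at each such descent an older vector $\bar\xi_i$ is lost, and it belonged to all the preceding spaces of the lifetime. Equality for all $j$ defines an open subset of ${\cal L}$. Over this subset, the conditions $\bar\xi_j\in D_j$ define a vector bundle in which ${\cal F}$ is open.

A descent to $c=j$ occurs during exactly $j$ lifetimes. Adding the dimension in Lemma \ref{lem:irr}, the dimensions of the $D_j$, and $p(T-2\rho)$ for the kernel of $\Omega$, we find
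$$
\dim{\cal F}=pT-\sum_{\substack{c\text{ rises}\\ \bar c\text{ does not}}}(2\rho-\bar c)-\sum_{\bar c\text{ falls}}c ,
$$
where $c$ is evaluated after the step. The forms of rank $2\rho$ have $\rho(2T-2\rho-1)$ parameters, and $\dim{\cal X}=pT+h(T)$. Hence
$$
h(T)=\rho(2T-2\rho-1)-\sum_{\substack{c\text{ rises}\\ \bar c\text{ does not}}}(2\rho-\bar c)-\sum_{\bar c\text{ falls}}c .
$$
On the other hand, Lemma \ref{lem:sub} with $K=\ker\Omega$ gives
$$
h(T)\ge\rho(2T-2\rho-1)-\sum_{\substack{c\text{ falls}\\ \bar c\text{ does not}}}\bar c-\sum_{\bar c\text{ falls}}c .
$$
The first sums in these two lines have the same number of terms, and $\bar c\le\rho$ by isotropy. So $\bar c=\rho$ at every step where $\bar c$ does not change, and the inequality is an equality. Computing $\gamma$ from the ascents now gives $h(T)=E(\rho,A)$.

Between the times just after the exits of $i$ and of $f(i)$, the spaces $\bar C_\tau$ span $\bar U$, by \eqref{inter}. The first of them has dimension at most $\rho$, and $\bar c$ rises $|A\cap I_i|$ times in between. Thus $|A\cap I_i|\ge\rho$.
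\end{IEEEproof}

\subsection*{Monotone loops}
Let $\Lambda,\Lambda'$ be transverse real Lagrangian subspaces. We call a real isotropic path $\bar C_s,\dots,\bar C_t$ {\em monotone from $\Lambda$ to $\Lambda'$} if there are real coordinates $(u,u')\in\Rbb^\rho\times\Rbb^\rho$ with $\omega=\sum u_i\wedge u_i'$, and symmetric matrices $X_\tau$, such that
\begin{gather*}
0=X_s\le X_{s+1}\le\dots\le X_t\le \Ib,\qquad \bar C_\tau\subset\gr X_\tau,\\
\Lambda=\gr0,\qquad \bar C_t\subset\Lambda'=\gr \Ib .
\end{gather*}
A real loop is {\em monotone} if, for some $\Lambda$ and $\Lambda'$, its first half is monotone from $\Lambda$ to $\Lambda'$ and its second half is monotone from $\Lambda'$ to $\Lambda$.

\begin{lemma}\label{lem:dense}
{\em The monotone loops are Zariski dense in ${\cal L}$.}
\end{lemma}
\begin{IEEEproof}
On one half $[s,t]$, start from a real $\bar C_s\subset\gr0$, and keep $X$ unchanged except at ascents. Suppose that an ascent adds the vector $(u,u')$ to $\bar C\subset\gr X$, and put $a=u'-Xu$. Isotropy means that $a\tp x=0$ whenever $(x,Xx)\in\bar C$. If $a\tp u>0$, then the graph of $X+aa\tp/(a\tp u)$ contains the new subspace. Such ascents exist: since $\dim\bar C<\rho$, one can take $u=a\ne0$.

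We obtain a nonempty open set of real paths with the given start. It contains a spanning path with endpoints in ${\cal O}^\circ$, because these are generic conditions. For such a path, let $X_*=X_t+\Pi$, where $\Pi\ge0$ has as its kernel the projection of $\bar C_t$ on the $u$-space. If $X_*x=0$, then all $X_\tau x=0$. So $(x,0)$ is orthogonal to every $\bar C_\tau$, and $x=0$. A change of coordinates $(u,u')\mapsto(gu,g^{-\top}u')$ therefore makes $X_*=\Ib$, and the path is monotone.

All nearby real paths with the same endpoints are monotone between the same Lagrangians. Indeed, the strict inequalities persist. The new matrix $\Ib-X_t$ is close to the old one and still vanishes on the projection of $\bar C_t$, so it is positive semidefinite.

Construct such a path on each half. The real symplectic group is transitive on the quadruples $(\bar C\subset\Lambda,\ \bar C'\subset\Lambda')$ with $\Lambda,\Lambda'$ transverse and $(\bar C,\bar C')\in{\cal O}^\circ$. So the second path can be moved to form a monotone loop with the first. The monotone loops thus contain a nonempty open set of real points in one smooth irreducible fiber of Lemma \ref{lem:irr}. This set is Zariski dense in the fiber, and its real symplectic translates are Zariski dense in ${\cal L}$.
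\end{IEEEproof}

\begin{lemma}\label{lem:psd}
{\em Let $Y$ be real and in general position, and let $0\neq\Omega\in{\cal W}$ be real. If the loop $\bar C_\tau$ in $U/\ker\Omega$ is monotone, then $Y$ has a nonzero positive semidefinite stress.}
\end{lemma}
\begin{IEEEproof}
Consider the first half. Append $\Ib$ to the list of the $X_\tau$, with the last window repeated. The coordinates are linear forms on $U$, so we may regard $u$ and $u'$ as $\rho\times T$ matrices. The rows of $u'-X_\tau u$ vanish on $C_\tau$, hence lie in $S_\tau$. There is thus a unique $\rho\times p$ matrix $\Phi_\tau$, supported on the columns $V_\tau$, with
$$
\Phi_\tau Y=u'-X_\tau u .
$$
Let $\Phi$ and $\Psi$ be the first and the last of these matrices, let $G=\Psi-\Phi$, and let $\Delta$ denote an increment. We have $\Delta\Phi_\tau Y=-\Delta X_\tau u$, and the rows of $Y$ involved are independent. So $\Delta\Phi_\tau=\Delta X_\tau G_\tau$ for some $G_\tau$ supported on one window. Since $\sum\Delta X_\tau=\Ib$,
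$$
M_1:=\sum_\tau(G_\tau-G)\tp\Delta X_\tau\,(G_\tau-G)=\sum_\tau G_\tau\tp\Delta X_\tau G_\tau-G\tp G .
$$
Clearly $M_1\ge0$, and $GY=-u$ gives $M_1Y=0$. Moreover $M_1\equiv\Phi\tp\Psi+\Psi\tp\Phi$ modulo $\Band$, and $\Omega=\sum_i(\Phi Y)_i\wedge(\Psi Y)_i$.

The second half gives $M_2$, $\tilde\Phi$ and $\tilde\Psi$ in the same way. It uses the same two Lagrangians in the opposite order, so $\tilde\Phi=g\Psi$ and $\tilde\Psi=g'\Phi$ for some matrices $g,g'$. Comparing the two expressions for $\Omega$ gives $g\tp g'=-\Ib$. Hence $\tilde\Phi\tp\tilde\Psi=-\Psi\tp\Phi$, and $M=M_1+M_2$ is a positive semidefinite stress.

Suppose that $M=0$. Then $M_1=0$, so $\Phi_\tau=\Phi+X_\tau G$, and
$$
\Gamma:=\Phi\tp\Psi-\Psi\tp\Phi=\Phi_\tau\tp G-G\tp\Phi_\tau .
$$
Thus $\Gamma_{ab}\ne0$ implies that $\{a,b\}$ meets every window of the first half. The second half gives the same matrix $\Gamma$ and the same conclusion. Since $Y\tp\Gamma Y$ is the matrix of $\Omega$, we have $\Gamma\neq0$. So there is a $1$-cover with two elements, contrary to Lemma \ref{lem:cover}.
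\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:psd}.}
By Proposition \ref{prop:upper} and Lemma \ref{lem:dense}, the real points of ${\cal F}$ with a monotone loop are Zariski dense in ${\cal F}$. Their translates under ${\rm GL}_T(\Rbb)$ are Zariski dense in $\Xi$. The corresponding data may be taken real, because by \eqref{inter} the loop determines the line through each $y_v$. By Lemma \ref{lem:psd} these data have nonzero positive semidefinite stresses.

The set of real $Y$ having such a stress is invariant under rescaling the rows, so we have shown that it is Zariski dense. Being semialgebraic, it has nonempty interior. \hfill$\Box$

\section{The lower bound}\label{sec:low}
To prove Theorem \ref{thm:dim} it remains to show that $h(T)\ge E(\rho,A)$ for an optimal pair $(\rho,A)$. We may assume $E(\rho,A)>0$, so that $\rho\ge1$. Choose an optimal pair with $|A|$ as small as possible. The first term in \eqref{E} is largest at $\rho=\lfloor T/2\rfloor$, so we may also assume $2\rho\le T$. With $\kappa=T-2\rho$ and $k=p-|A|$,
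$$
E(\rho,A)=\chi-\tbinom\kappa2+\sum_{v\notin A}(e_v-\rho).
$$
In view of \eqref{chi}, we may assume that
\begin{equation}\label{nontriv}
\sum_{v\notin A}(e_v-\rho)>\tbinom\kappa2 .
\end{equation}
In particular $k\geq1$. Our aim is to find, for generic $Y$, a subspace to which Lemma \ref{lem:sub} applies. We first draw some consequences of optimality.

\begin{lemma}\label{lem:opt}
{\em (a) If $v\notin A$, then $e_v\ge\rho$.

(b) If $v\in A$, $u<v$, and $d_w>d_v$ for all $u\le w<v$, then $u\in A$.}
\end{lemma}
\begin{IEEEproof}
If (a) fails, adding $v$ to $A$ increases $E$. If (b) fails, take $u$ as large as possible, so that $(u,v]\subset A$. Replacing $v$ by $u$ increases $E$, so it suffices to show that the new set is a $\rho$-cover. A separator $I_i$ that contains $v$ but not $u$ has $u\le i<v$. Therefore
$$
|A\cap I_i|\ge(v-i)+|A\cap I_v|-(f(v)-f(i))=|A\cap I_v|+d_i-d_v>\rho .
$$
\end{IEEEproof}

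The exit of $v$ ends an excursion of $\sigma$ above the level $d_v$. Any two such excursions are nested or have disjoint interiors. We call {\em caps} the maximal ones among those ended by elements of $A$. By (b), the exits that take place in caps are exactly those of the elements of $A$. A time is {\em free} if it is not strictly inside a cap.

Put $b(\tau)=\sigma(\tau)-\rho$ at free times, keep $b$ constant across each cap, and set $\delta=\kappa-b$. Then $b\ge0$, because every $d_i\ge\rho$. The function $\delta$ has $k$ ascents per period. They occur at the exits of the indices $v\notin A$ and start from the values $e_v-\rho$, so $\delta\ge0$ by (a). If the exit of $v$ ends the cap $x$, then
\begin{equation}\label{capcost}
e_v=\delta(x)+\rho-1 .
\end{equation}

In what follows, $J=[s,t]$ always denotes an interval with free endpoints. Let $\sigma[J]$ be $\sigma(s)$ minus the number of exits in $J$. Let $b[J]$ be $b(s)$ minus the number of descents of $b$ in $J$. This number does not increase when $J$ is enlarged. For caps $x<x'$, we write $\langle x,x'\rangle$ for the interval from the end of $x$ to the beginning of $x'$.

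\begin{definition}
A {\em packet} $P=(r,\lambda)$ consists of an integer $r\ge0$ and of periodic integer multiplicities $\lambda(x)\ge0$ on the caps, with total $\nu\ge1$ over a period. We list its caps in order and with repetitions as $(x_j)_{j\in\Zbb}$, and put $P[J]=r-\sum_{x\subset J}\lambda(x)$.

The packet is {\em admissible} if $P[J]\ge1$ implies $b[J]\ge0$. It is {\em primitive} if $\nu=1$, or if $\gcd(r,\nu)=1$, the $x_j$ are distinct, and $b[\langle x_j,x_{j+r+1}\rangle]\le0$ for all $j$.
\end{definition}

Let $P_0=(\rho,\lambda_0)$, where $\lambda_0(x)$ is the number of exits in $x$. Then $b[J]+P_0[J]=\sigma[J]$. If $P_0[J]\ge1$, then at least $P_0[J]$ elements of $A\cap V_s$ are still in the window at time $t$, so $\sigma[J]\ge P_0[J]$. Thus $P_0$ is admissible.

\begin{lemma}\label{lem:split}
{\em Every admissible packet $Z$ is a sum of admissible primitive packets $P$, each of which satisfies
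\begin{equation}\label{removable}
(Z-P)[J]\ge1\quad\Longrightarrow\quad b[J]+P[J]\ge0 .
\end{equation}}
\end{lemma}
\begin{IEEEproof}
We use induction on $\nu$, and assume that $Z=(r,\lambda)$ is not primitive. Join each index $j$ to $j+r$ by an arc. If $\gcd(r,\nu)>1$, the arcs form at least two cycles modulo $\nu$.

Otherwise, choose $j$ with $x_j=x_{j+1}$ or with $b[\langle x_j,x_{j+r+1}\rangle]\ge1$. Replace the arcs from $j$ and $j+1$, periodically, by a long arc from $j$ to $j+r+1$ and a short arc from $j+1$ to $j+r$. This splits the single cycle in two.

Say that an arc {\em spans} $J$ if its first cap is before $J$ and its last cap is after $J$. Say that it {\em lies in} $J$ if both caps are contained in $J$. We claim that {\em if some arc spans $J$, then $b[J]$ is at least the number of arcs lying in $J$}. If $J$ contains fewer than $r$ of the $x_i$, then no arc lies in $J$, and $b[J]\ge0$ by admissibility. Otherwise a long arc, say from $j$, spans $J$, and $J$ contains exactly $x_{j+1},\dots,x_{j+r}$. Then $x_j\ne x_{j+1}$, so $b[J]\ge1$, and only the short arc lies in $J$. This proves the claim.

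Divide the cycles into two nonempty groups. Each group defines a packet: its multiplicities count the indices of the group in each cap, and its $r$ is the number of arcs of the group passing over any one free time. We get $Z=Z_1+Z_2$, where $Z_i[J]$ is the number of arcs of the group that span $J$, minus the number that lie in $J$. By the claim,
$$
Z_1[J]\ge1\quad\Longrightarrow\quad b[J]\ge0\ \text{ and }\ b[J]+Z_2[J]\ge0 ,
$$
and symmetrically. So both packets are admissible, and we decompose them by induction.

Let $P$ be a summand of $Z_2$, say, and let $(Z-P)[J]\ge1$. If $(Z_2-P)[J]\ge1$, then \eqref{removable} holds by induction. If not, then $Z_1[J]\ge1$ and $P[J]\ge Z_2[J]$, and \eqref{removable} holds again.
\end{IEEEproof}

Fix such a decomposition of $P_0$.

\begin{lemma}\label{lem:psi}
{\em Every summand $P$ satisfies
$$
\psi(P):=r(2\kappa-k)-\sum_{j=1}^\nu\delta(x_j)\ge0 .
$$
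Moreover, $b(\tau)<k$ for all $\tau$.}
\end{lemma}
\begin{IEEEproof}
Attach labels to the ascents of $b$, with first-in first-out lifetimes. There are $k$ labels per period. For a summand with $r\ge1$, let $W_j$ be the set of labels alive throughout $\langle x_j,x_{j+r}\rangle$. By admissibility, $|W_j|=b[\langle x_j,x_{j+r}\rangle]\le\kappa$. These intervals cover each descent of $b$ exactly $r$ times, so
\begin{equation}\label{psi}
\psi(P)=2r\kappa-\sum_{j=1}^\nu(\kappa-|W_j|).
\end{equation}
Hence $\psi(P)\ge0$ when $\nu\le2r$.

Now let $\nu>2r$. Remove from $A$ the $\nu$ indices whose exits end the caps of $P$, and call the result $A'$. We claim that $A'$ is a $(\rho-r)$-cover.

Let $s$ and $t$ be the times just after the exits of $i$ and of $f(i)$. The exits between them are those of the $\sigma(s)=d_i\geq\rho$ elements of $I_i$. If $[s,t]$ contains no free time, all these elements belong to $A'$.

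Otherwise, let $J=[s',t']$ be the largest subinterval with free endpoints. We need at least $(P_0-P)[J]$ elements of $A'$ to exit in $[s,s']$ or $[t',t]$, and we may assume that this number is positive. By \eqref{removable} it is then at most $\sigma[J]$. Now $\sigma[J]$ equals the number of exits in these two end pieces, minus $\sigma(s)-\sigma(s')$. All these exits belong to $A'$, except possibly the last one in $[s,s']$. That exception requires $s<s'$, in which case $\sigma(s)-\sigma(s')\ge1$. This proves the claim.

By \eqref{capcost} and the choice of $(\rho,A)$,
$$
0<E(\rho,A)-E(\rho-r,A')=\psi(P)+1-(\nu-2r-1)(r-1).
$$
The last product is nonnegative, since $r=0$ forces $\nu=1$. So $\psi(P)\ge0$.

For the last assertion, suppose first that $\delta$ vanishes somewhere. Then the left side of \eqref{nontriv} is at most $0+1+\dots+(k-1)$, so $k>\kappa\ge b$. Suppose next that $\delta>0$ everywhere. By Lemma \ref{lem:cover} some summand has $\nu>2r$, and $\psi\geq0$ forces it to have $r\ge1$. By primitivity its sets $W_j$, $j\in\Zbb$, are pairwise disjoint. So \eqref{psi} gives $k\ge\sum_{j=1}^\nu|W_j|\ge\kappa>b$.
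\end{IEEEproof}

\begin{proposition}\label{prop:exist}
{\em For generic $Y$ there is a subspace $R\subset\Cbb^T$ of dimension $2\rho$ such that $\dim(S_\tau\cap R)=\sigma(\tau)-b(\tau)$ for all $\tau$.}
\end{proposition}
\begin{IEEEproof}
Let ${\cal Y}$ be the variety of pairs formed by a reduced loop $S_\tau$ with dimension function $\sigma$ and by a subspace $R$ as in the statement. We count parameters as in Lemma \ref{lem:loop}(b). The choice of $R$ adds $2\rho\kappa$ parameters. An entry in a cap $x$ must add a vector of $R$, which removes $\delta(x)$ parameters. An exit outside the caps must preserve $S_\tau\cap R$, which removes $\rho$ parameters. The other steps are subject only to open conditions. So every component of ${\cal Y}$ has dimension at least
$$
p(T-1)+2\rho\kappa-\rho k-\sum_x\lambda_0(x)\delta(x)=p(T-1)+\sum_P\psi(P).
$$
The variety of reduced loops is irreducible of dimension $p(T-1)$. It therefore suffices to find one point of ${\cal Y}$ at which the fiber over the loop has dimension at most $\sum_P\psi(P)$.

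Let $B_\tau\subset\Cbb^\kappa$ be the loop with dimension function $b$ generated by generic vectors $\bar y_1,\dots,\bar y_k$, one for each label. It is well defined and reduced, because $b\le\kappa$ and $b<k$.

Consider a summand $P$ with $r\ge1$. Admissibility and $b<k$ give $\nu>r$. Take generic vectors $w_j\in\Cbb^{2r}$, $j\in\Zbb_\nu$, and let $w_j$ be alive on $\langle x_j,x_{j+r}\rangle$. At each free time, the vectors alive span an $r$-dimensional subspace. By \eqref{inter} these subspaces have zero intersection. Taking the direct sum over these summands, we obtain $\rho$-dimensional subspaces $\Lambda_\tau$ of $R=\Cbb^{2\rho}$ at all free times. Across a cap $x$, at most $\lambda_0(x)$ basis vectors change.

We extend $\Lambda_\tau$ through each cap, with dimension $\sigma-b$, as follows. Let $\Lambda'$ be the space at the end of the cap. At an entry, add a missing vector of $\Lambda'$ if there is one, and any new vector of $R$ otherwise. At an exit, pass to a hyperplane that preserves the intersection with $\Lambda'$. Since there are $\lambda_0(x)$ entries, this ends at $\Lambda'$.

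The construction requires $\sigma-b\le2\rho$. If $\delta(x)=0$, this follows from $\sigma\le T$. If $\delta(x)>0$, then Lemma \ref{lem:psi} shows that only summands with $r\geq1$ use the cap $x$. Each uses it at most once, so $\lambda_0(x)\le\rho$, and the bound follows again.

The loop $S_\tau=\Lambda_\tau\oplus B_\tau$ in $R\oplus\Cbb^\kappa$ is reduced, and together with $R$ it is a point of ${\cal Y}$. The nearby points of its fiber are graphs of linear maps $H:R\to\Cbb^\kappa$ with $H\Lambda_\tau\subset B_\tau$ for all $\tau$. On the part of $R$ belonging to $P$, this implies by \eqref{inter} that
$$
Hw_j\in{\rm span}\{\bar y_i:i\in W_j\},\qquad j=1,\dots,\nu .
$$
These are $\sum_j(\kappa-|W_j|)$ linear conditions. By \eqref{psi} it remains to show that they are independent.

If $\nu\le2r$, this is clear, because the $w_j$ are independent. If $\nu>2r$, the sets $W_j$ are disjoint modulo $k$, so the spans are unrelated generic subspaces, and we may specialize them to coordinate subspaces. Since $\psi(P)\ge0$, we can do so in such a way that each coordinate is omitted at most $2r$ times: simply omit the coordinates in cyclic order. Each row of $H$ is then required to annihilate at most $2r$ of the generic vectors $w_j\in\Cbb^{2r}$, and these conditions are independent.
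\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:dim}.}
Apply Lemma \ref{lem:sub} to $K=R^\perp$, with $R$ from Proposition \ref{prop:exist}. Then $\bar c=2\rho-(\sigma-b)$. This function rises at the exits of the elements of $A$ and equals $\rho$ at the other exits. Hence $\gamma=\sum_{v\in A}e_v+\rho k$, and $h(T)\ge E(\rho,A)$. The opposite inequality follows from Proposition \ref{prop:upper} when $h(T)>0$, and from $E(0,\emptyset)=0$ when $h(T)=0$. \hfill$\Box$\vskip2ex

\noindent{\bf Proof of Theorem \ref{main}.}
If $T<q$, the rows of $Y$ in some $Q_i$ satisfy a nontrivial relation $a\tp Y=0$, and $aa\tp$ is a positive semidefinite stress. If $T\ge p$, a generic $Y$ has no nonzero stress. For $q\le T\le p$, Theorem \ref{thm:psd} shows that the estimate exists almost surely if and only if $h(T)=0$. Now
$$
E(\rho,A)=\sum_{v\in A}(d_v+1)-\rho\,(p-|A|+2\rho+1)-(|A|-2\rho)\,T ,
$$
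and $E(0,A)\le0$. By Theorem \ref{thm:dim} and Lemma \ref{lem:cover}, the condition $h(T)=0$ is equivalent to $T\ge T^*$.

To evaluate \eqref{Tstar}, fix $\rho\le p$ and $\alpha=|A|\le p$, and describe $A$ by its counting function $z_i$. We must maximize $\sum_{i=1}^p(d_i+1)(z_i-z_{i-1})$ subject to
$$
z_0=0,\qquad z_{i+p}=z_i+\alpha,\qquad 0\le z_i-z_{i-1}\le1,\qquad z_{f(i)}-z_i\ge\rho .
$$
As in \cite{BOR}, these are difference constraints with integer data. So the linear program, if feasible, has an integer optimum, which can be found in polynomial time. \hfill$\Box$

\section{Explicit thresholds and rigidity}\label{sec:explicit}
We return to the reciprocal processes of Example \ref{ex:rec}.

\begin{corollary}
{\em For constant dimension $m$, order $n\geq1$ and length $N>2n$, the threshold $T^*$ is given by \eqref{uniform}. In particular, $m(n+1)$ samples suffice with probability one if and only if
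$$
N(m-1)\ge(n+1)\big(m(n+1)-1\big).
$$}
\end{corollary}
\begin{IEEEproof}
For $N=2n+1$ the graph is complete, so let $N\ge2n+2$. Here $p=mN$, $q=m(n+1)$, and
$$
\chi=\tbinom{p-T+1}2-\tfrac12\,m^2N(N-2n-1).
$$
So \eqref{uniform} is the least $T\ge q$ with $\chi\le0$. By \eqref{chi}, it remains to show that $\chi\le0$ implies $E(\rho,A)\le0$.

Put $e=T-q$, $a=2T-1-p$, $\alpha=|A|$ and $t=2\rho\le\alpha$. In each block, the numbers $e_v$ are $e,e+1,\dots,e+m-1$. Hence $2\sum_{v\in A}e_v\ge(2e-1)\alpha+\alpha^2/N$, and
$$
2E=t(a+\alpha-t)-2\sum_{v\in A}e_v\;\le\;G(\alpha):=\frac{(a+\alpha)^2}4-(2e-1)\alpha-\frac{\alpha^2}N .
$$
Note that $a\le2e-1$, because $p\geq2q$. If $\alpha\le|a|$, then $t(a+\alpha-t)\le\alpha\max(a,0)\le2e\alpha$, so $E\le0$.

On $[\,|a|,p\,]$ the function $G$ is convex, since $N\ge4$, and $G(p)=2\chi+\frac14<1$. If $a>0$, then $G(a)=a(a-2e+1)-a^2/N\le0$. If $a\le0$, then $G(|a|)=|a|(1-2e-|a|/N)$, which is nonpositive for $e\ge1$. For $e=0$, the condition $\chi\le0$ reads $N(m-1)\ge(n+1)(T-1)$. It implies $|a|\ge N-1$, and so $G(|a|)<1$. In all cases $2E<1$.
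\end{IEEEproof}

\begin{corollary}
{\em For order one, $N\ge4$ and dimensions $m_t$, let $p=\sum_t m_t$ and $\mu=\min_tm_t$. Then
$$
T^*=\max\left\{\max_t\,(m_t+m_{t+1}),\;\left\lceil\frac{2p+(N-4)\mu}{2(N-2)}+\frac12\right\rceil\right\}.
$$}
\end{corollary}
\begin{IEEEproof}
The $\rho$-covers are the sets with at least $\rho$ elements in each block, so $\rho\le\mu$. For $T\ge q$, the number $e_v$ increases along a block, and it is at least $j-1$ at the $j$th variable. So $E$ is largest when $A$ consists of the first $\rho$ variables of each block. The ratio in \eqref{Tstar} is then $(2p+(N-4)\rho+N-2)/(2N-4)$, which is largest at $\rho=\mu$.
\end{IEEEproof}

\begin{example}
For $m_t\equiv1$ we recover Buhl's value $T^*=3$. For $N=4$ and dimensions $(1,3,1,3)$, the clique size and the count \eqref{chi} both allow $T=4$, whereas $T^*=5$. The graph is the ``double banana'', the standard example of the failure of parameter counting in three-dimensional rigidity.
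\end{example}

Theorem \ref{thm:dim} also settles generic rigidity for these graphs, with no restriction on the size of their cliques.

\begin{theorem}\label{thm:rigid}
{\em Let $1\le D<p$, and let $\bar d_v=\min(d_v,D)$. The graph of a cyclic band has, in the generic rigidity matroid of $\Rbb^D$, the rank
$$
\min_{\rho,A}\Big\{D\,|A|+\sum_{v\notin A}(\bar d_v+\rho)-\rho\,(2D+1-2\rho)\Big\}.
$$
The minimum is over the integers $\rho\ge0$ and the sets $A\subset\Zbb_p$ with $|A\cap(v,v+\bar d_v]|\ge\rho$ for all $v$.}
\end{theorem}
\begin{IEEEproof}
Consider an edge $\{a,b\}$ with $a+D<b\le f(a)$. The edges of length at most $D$ in the clique $[a,b]$ form a rigid graph, because each new vertex is attached to $D$ earlier ones. So the rank does not change if we pass to the cyclic band $v\mapsto v+\bar d_v$, which has $q\le D+1$.

Take $T=D+1$, and rescale the rows of a generic $Y$ so that their last coordinate is one. The stresses of $Y$ become the equilibrium stress matrices of a generic framework in $\Rbb^D$. The rank is therefore $\sum_v\bar d_v-h(D+1)$, with $h$ computed for the new band, and Theorem \ref{thm:dim} gives the formula.
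\end{IEEEproof}

\section{Conclusions}
We have found the exact number of samples for which the band extension problem of a non-stationary reciprocal model is almost surely solvable. Once the cliques have enough samples, the only remaining obstruction is a skew form that is conserved around the circle. The dimension of the space of such forms is the value of a covering problem, and whenever it is positive the estimate fails to exist with positive probability. The proofs use the fact that variables leave the band in the order in which they enter it. They do not apply to circular-arc graphs that are not proper.

\end{document}
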